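\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\B}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\DeclareMathOperator{\dist}{dist}
\title{Exact Last Iterate Convergence in Overparameterized GANs\\ of Finite Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-sum games between two wide neural networks whose payoff is smooth and convex-concave in the network outputs. For smooth networks of any depth, we prove that Implicit Updates, Predictive Methods and Optimistic Mirror Descent, with a vanishing weight decay toward the initialization, converge in the last iterate to an exact Nash equilibrium at the optimal rate $O(1/t)$. The required width depends on neither the accuracy nor the condition number of the game. For bilinear and strongly convex-concave payoffs we also prove exact linear convergence of the unmodified dynamics, including for deep ReLU networks. Earlier finite-width results needed strong curvature in the payoff or reached only a neighborhood of the optimum.
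\end{abstract}

\section{Introduction}

The theory of the Neural Tangent Kernel (NTK) \cite{jacot} says that a wide network stays close to its linearization. Liao et al.\ \cite{liao} applied it to adversarial training of two networks on fixed inputs, which is also our model of a GAN, and bounded the error of the average iterate. Du \cite{du}, building on \cite{liang}, treated the last iterate. When the linearized game is bilinear with an invertible matrix, Du showed that Implicit Updates (IU) and Predictive Methods (PM) reach a neighborhood of the optimum of radius $\tilde O(m^{-1/6})$, where $m$ is the width. Optimistic Mirror Descent (OMD), Consensus Optimization (CO) and Simultaneous Gradient Ascent (SGA) were left open.

Exact convergence at finite width is known when the payoff is strongly curved. Balaji et al.\ \cite{balaji} proved it for a linear discriminator with a quadratic penalty. The closest result is by Patel and Vlatakis-Gkaragkounis \cite{patel}. They treat smooth two-layer networks and payoffs that are strongly convex-concave in the outputs, with an iteration count cubic in the condition number. Other work on such ``hidden'' games preconditions by the network Jacobian \cite{sakos} or solves a regression problem at each step \cite{dorazio}. Hudson et al.\ \cite{hudson} obtain asymptotic convergence for merely monotone problems, but assume that the kernel variation and the linearization errors along the trajectory are summable.

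In this paper we remove both the neighborhood and the strong convexity, and we assume nothing about the trajectory.
\begin{enumerate}
\item Our main result is Theorem~\ref{thm:main}. For smooth networks and \emph{every} smooth convex-concave payoff with a saddle point, anchored IU, PM and OMD converge at rate $O(1/t)$ to an exact equilibrium. The game affects the required width only through the distance from the initial outputs to a saddle point.
\item If the game has a finite condition number $\kappa$, restarts give accuracy $\delta$ in $O(\kappa\log(1/\delta))$ steps at the same width (Theorem~\ref{thm:restart}). The iteration counts in \cite{du} and \cite{patel} are quadratic and cubic in the condition number.
\item At a width depending on $\kappa$, unmodified IU, PM and OMD converge exactly and linearly, also for the deep ReLU networks of \cite{du,liao}. So do CO for smooth networks with quadratic payoffs, and SGA for strongly convex-concave payoffs (Theorem~\ref{thm:plain}).
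\end{enumerate}
Section~\ref{sec:sharp} shows that the main theorem is sharp up to a constant in its hypothesis, and false without the anchor.

\section{Brief Overview of Du's Approach}

Du writes the utility as $\theta^TC\omega+U'(\theta,\omega)$ and assumes that $C$ is invertible and that the weights stay in a fixed ball. The NTK estimates then give $\norm{\nabla U'}=\tilde O(m^{-1/6})$. Adding this error to the contraction from \cite{liang} gives, for $w=(\theta,\omega)$, a recursion of the form
\[
\norm{w_{t+1}}\le\Big(1-c\,\frac{\lambda_{\min}(CC^T)}{\lambda_{\max}(CC^T)}\Big)\norm{w_t}+\tilde O(m^{-1/6}).
\]
Its fixed point is the radius of the neighborhood. This radius is never zero, and it grows as $C$ becomes singular. Moreover, on a finite sample $C$ is singular as soon as there are more weights than outputs. We assume instead that the NTK on the sample is positive definite, as in \cite{balaji,patel}.

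Our starting point is that the error is not additive. Lemma~\ref{lem:split} shows that the gradient field fails to be monotone only by an amount \emph{proportional to its own norm}. Suppose we add a weight decay of strength $\alpha$. Near the zero of the regularized field, the original field has norm $O(\alpha)$. For a smooth wide network, the failure of monotonicity there is then a small multiple of $\alpha$, and the weight decay absorbs it. Both sides of this comparison scale with $\alpha$, so we can send $\alpha$ to zero at a fixed width.

The algorithms are not new. Anchoring goes back to Halpern \cite{halpern}, and it gives the optimal rate for monotone fields \cite{diak,yoon}. The form we use, and the outline ``contract, then pay for changing the regularizer'', appear for monotone fields in Chen \cite{chen}; see \cite{bot} for continuous time. Our potential is of the kind used in \cite{cai,gorbunov}. What we add is the argument above, which makes these tools work for the nonmonotone field of a neural game.

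\section{Last Iterate Results}

Let $h(w)=(f_1(\theta),f_2(\omega))\in\mathbb R^N$ list the outputs of the two networks on their samples. The $\theta$ player minimizes, and the $\omega$ player maximizes,
\[
U(\theta,\omega)=\Phi(f_1(\theta),f_2(\omega)),
\]
where $\Phi(x,y)$ is convex in $x$ and concave in $y$. Thus $F=(\nabla_x\Phi,-\nabla_y\Phi)$ is monotone: $\ip{F(z)-F(z')}{z-z'}\ge0$. We assume that $F$ is $L$-Lipschitz and that the closed convex set $Z^*=F^{-1}(0)$ of saddle points is nonempty. Every point of $W^*=h^{-1}(Z^*)$ is a global Nash equilibrium of $U$. With $J$ the Jacobian of $h$, the gradient field is
\[
V(w)=(\nabla_\theta U,-\nabla_\omega U)=J(w)^TF(h(w)).
\]
Norms are Euclidean or spectral.

For ReLU networks, $h$ is locally Lipschitz and backpropagation returns its Jacobian almost everywhere. We then let $J(w)$ be any convex combination of limits of backpropagated Jacobians along sequences tending to $w$. This includes the value at $w$ itself, and all suprema and claims range over all such choices. The set of choices is compact, convex and upper semicontinuous in $w$, so Kakutani's fixed point theorem is available for IU. In all cases,
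\begin{equation}\label{eq:mvt}
h(w)-h(w')=\bar J(w-w')
\end{equation}
for some convex combination $\bar J$ of Jacobians on the segment $[w',w]$. For ReLU networks, integrate along almost every parallel segment and pass to the limit.

Fix the initialization $w_0$ and numbers $r,\sigma,M>0$. Put $R=2r/\sigma$ and $\ell=LM^2$, and let $\B$ be the open ball of radius $10R$ around $w_0$. We measure nonlinearity at scale $s$ by
\[
\eps(s)=\sigma^{-1}\sup\{\norm{J(w)-J(w')}: w,w'\in\B,\ \norm{w-w'}\le s\}.
\]
Throughout this section the step size satisfies $0<\eta\le1/(8\ell)$, and we assume:
\begin{enumerate}
\item[(A1)] $\dist(h(w_0),Z^*)\le r$.
\item[(A2)] $\sigma\norm v\le\norm{J(w)^Tv}\le M\norm v$ for all $w\in\B$ and $v\in\mathbb R^N$.
\item[(A3)] $\eps(s)\le\beps\le 1/25$ for all $s$.
\end{enumerate}
Given (A3), condition (A2) follows if the initial NTK $J(w_0)J(w_0)^T$ has its spectrum in $[4\sigma^2,M^2/4]$. We call $h$ \emph{$\beta$-smooth} if $J$ is $\beta$-Lipschitz on $\B$. In that case $\eps(s)\le\beta s/\sigma$, and we take $\beps=20\beta R/\sigma$, so that (A3) reads $\beta r\le\sigma^2/1000$. Section~\ref{sec:width} checks these conditions for wide networks.

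We begin with two lemmas.

\begin{lemma}\label{lem:split}
Let $w,w'\in\B$ and $\eps'=\eps(\norm{w-w'})$.
\begin{enumerate}
\item[(a)] $\norm{V(w)-V(w')}\le\ell\norm{w-w'}+\eps'\norm{V(w')}$.
\item[(b)] $V(w)-V(w')=a+e$, where
\[
\ip a{w-w'}\ge0,\qquad\norm a\le\ell\norm{w-w'},\qquad\norm e\le\eps'\big(\norm{V(w)}+\norm{V(w')}\big).
\]
\item[(c)] If $w'\in W^*$, then $\ip{V(w)}{w-w'}\ge-\eps'\norm{V(w)}\norm{w-w'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z=h(w)$ and $z'=h(w')$. By \eqref{eq:mvt} and (A2), we have $\norm{F(z)-F(z')}\le LM\norm{w-w'}$. Also $\sigma\norm{F(z)}\le\norm{V(w)}$, and likewise at $w'$. Part (a) follows from
\[
V(w)-V(w')=J(w)^T(F(z)-F(z'))+(J(w)-J(w'))^TF(z').
\]
For (b), take
\[
a=\bar J^T(F(z)-F(z')),\qquad e=(J(w)-\bar J)^TF(z)-(J(w')-\bar J)^TF(z').
\]
Then $\ip a{w-w'}=\ip{F(z)-F(z')}{z-z'}\ge0$. The norm bounds hold because $\norm{\bar J}\le M$ and $\bar J$ is within $\eps'\sigma$ of both $J(w)$ and $J(w')$. Part (c) is (b) with $V(w')=0$.
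\end{proof}

The second lemma is a form of Graves's theorem \cite{graves}.

\begin{lemma}\label{lem:lift}
Let $D=2\dist(h(w),Z^*)/\sigma$. If the closed ball of radius $D$ around $w$ lies in $\B$, then $\dist(w,W^*)\le D$. In particular, $\dist(w_0,W^*)\le R$.
\end{lemma}

\begin{proof}
Let $z^*\in Z^*$ be nearest to $h(w)$. By (A2), $A=J(w)$ has a right inverse $A^+$ of norm at most $1/\sigma$. Set $v_0=w$ and $v_{k+1}=v_k-A^+(h(v_k)-z^*)$. While these points are in $\B$, \eqref{eq:mvt} gives
\[
h(v_{k+1})-z^*=(A-\bar J)A^+(h(v_k)-z^*),
\]
so the residual at least halves. By induction $\norm{v_{k+1}-v_k}\le2^{-k-1}D$. The sequence therefore stays in the ball and converges to a preimage of $z^*$.
\end{proof}

\subsection{Convergence of Anchored IU, PM and OMD}

Given anchor weights $\alpha_t\ge0$, let
\[
G_t(w)=\eta V(w)+\alpha_t(w-w_0),\qquad g_t=G_t(w_t).
\]
All three dynamics have the form
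\begin{equation}\label{eq:dyn}
u_t=w_t-q_t,\qquad p_t=G_t(u_t),\qquad w_{t+1}=w_t-p_t,\qquad
q_t=\begin{cases}p_t&\text{(IU)},\\ g_t&\text{(PM)},\\ p_{t-1}&\text{(OMD)},\end{cases}
\end{equation}
with $p_{-1}=g_0$. For IU we may take any solution $u_t\in\B$, and the proofs show that one exists. When $\alpha_t=0$ these are the dynamics of \cite{liang,du}, with equal predictive and gradient steps in PM.

The next lemma says that an anchor weight $\alpha$ can be used whenever the nonlinearity at scale $\alpha R$ is a small multiple of $\alpha$.

\begin{lemma}\label{lem:anchor}
Suppose that $\alpha_0=1/10$ and that, for all $t$,
\[
0\le\alpha_t-\alpha_{t+1}\le\alpha_t^2/14,\qquad\eps(4\alpha_tR)\le\alpha_t/120 .
\]
Then each of the dynamics \eqref{eq:dyn} satisfies, for all $t$,
\[
\norm{w_t-w_0}\le4R,\qquad\eta\norm{V(w_t)}\le5\alpha_tR,\qquad\eta\norm{V(u_t)}\le6\alpha_tR,\qquad\norm{p_t},\norm{q_t}\le2\alpha_tR.
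\]
\end{lemma}

\begin{proof}
Let $E_t=(\norm{g_t}^2+\norm{g_t-p_{t-1}}^2)^{1/2}$. We prove by induction that
\begin{equation}\label{eq:ind}
E_t\le\alpha_tR\qquad\text{and}\qquad\norm{w_t-w_0}\le4R,
\end{equation}
and obtain the other bounds along the way. At $t=0$ we have $E_0=\eta\norm{V(w_0)}\le\eta MLr\le r/(8M)\le R/16$. Now assume \eqref{eq:ind} and write $\alpha=\alpha_t\in(0,1/10]$. The definition of $g_t$ gives $\eta\norm{V(w_t)}\le5\alpha R$.

\emph{Step 1: the update stays where the field is small.} By Lemma~\ref{lem:split}(a), every $w\in\B$ satisfies
\[
\norm{G_t(w)}\le\norm{g_t}+5\beps\alpha R+(\eta\ell+\alpha)\norm{w-w_t}\le\tfrac65\alpha R+\tfrac14\norm{w-w_t}.
\]
Let $S\subset\B$ be the closed ball of radius $2\alpha R$ around $w_t$. The map $w\mapsto w_t-G_t(w)$ sends $S$ into itself. Hence the IU equation has a solution, and by the same inequality every solution in $\B$ has $\norm{q_t}\le\frac85\alpha R$. For PM and OMD, $\norm{q_t}\le\sqrt2E_t$. In all cases $u_t\in S$, and so $w_{t+1}\in S$.

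On $S$, Lemma~\ref{lem:split}(a) gives $\eta\norm V\le5(1+\beps)\alpha R+\alpha R/4\le6\alpha R$. Thus for $w,w'\in S$, Lemma~\ref{lem:split}(b) gives $G_t(w)-G_t(w')=b+e$ with
\begin{equation}\label{eq:local}
\ip b{w-w'}\ge\alpha\norm{w-w'}^2,\qquad\norm b\le\tfrac14\norm{w-w'},\qquad\norm e\le\frac{\alpha}{120}\cdot12\alpha R=\frac{\alpha^2R}{10}=:\xi .
\end{equation}

\emph{Step 2: the potential contracts.} Let $g^+=G_t(w_{t+1})$, with the same choice of Jacobian as in $g_{t+1}$. Put $s_1=\norm{g_t-p_t}$ and $s_2=\norm{g_t-p_{t-1}}$. For all three dynamics, $\norm{w_{t+1}-u_t}=\norm{p_t-q_t}\le s_1+s_2$. Applying \eqref{eq:local} to the pairs $(w_t,w_{t+1})$ and $(w_{t+1},u_t)$ gives
\[
\ip{g_t-g^+}{p_t}\ge\alpha\norm{p_t}^2-\xi\norm{p_t},\qquad\norm{g^+-p_t}^2\le\tfrac3{16}(s_1^2+s_2^2)+3\xi^2.
\]
Set $\tilde E=(\norm{g^+}^2+\norm{g^+-p_t}^2)^{1/2}$. Expanding the squares,
\begin{align*}
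\tilde E^2&=\norm{g_t}^2-2\ip{g_t-g^+}{p_t}-s_1^2+2\norm{g^+-p_t}^2\\
&\le\norm{g_t}^2-2\alpha\norm{p_t}^2-\tfrac58s_1^2+\tfrac38s_2^2+2\xi\norm{p_t}+6\xi^2 .
\end{align*}
Since $\norm{g_t}^2\le\frac43\norm{p_t}^2+4s_1^2$ and $6\alpha\le\frac58$, we have $2\alpha\norm{p_t}^2+\frac58s_1^2\ge\frac32\alpha\norm{g_t}^2$. Since $\norm{p_t}\le2\alpha R$, the terms containing $\xi$ add up to at most $\frac12\alpha^3R^2$. Therefore
\[
\tilde E^2\le(1-\tfrac32\alpha)E_t^2+\tfrac12\alpha^3R^2\le(1-\alpha)\alpha^2R^2,\qquad\text{so}\qquad\tilde E\le\alpha R-\tfrac12\alpha^2R .
\]

\emph{Step 3: the weights stay bounded.} By Lemma~\ref{lem:lift}, some $w^*\in W^*$ is within $R$ of $w_0$. With $\Delta=w_{t+1}-w^*$, Lemma~\ref{lem:split}(c) gives
\[
\alpha R\norm\Delta\ge\ip{g^+}\Delta\ge-6\beps\alpha R\norm\Delta+\alpha\norm\Delta^2-\alpha R\norm\Delta .
\]
The factor $\alpha$ cancels, leaving $\norm\Delta\le3R$. Hence $\norm{w_{t+1}-w_0}\le4R$.

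\emph{Step 4: the anchor weight changes.} We have $g_{t+1}=g^+-(\alpha_t-\alpha_{t+1})(w_{t+1}-w_0)$. Since $\frac12\alpha_t^2\ge7(\alpha_t-\alpha_{t+1})$,
\[
E_{t+1}\le\tilde E+4\sqrt2\,(\alpha_t-\alpha_{t+1})R\le\alpha_tR-(7-4\sqrt2)(\alpha_t-\alpha_{t+1})R\le\alpha_{t+1}R.\qedhere
\]
\end{proof}

For a smooth network, $\eps(s)$ is at most linear in $s$, so one condition covers every anchor weight at once. This gives our main theorem.

\begin{theorem}\label{thm:main}
Let $h$ be $\beta$-smooth with $\beta r\le\sigma^2/1000$, and let $\alpha_t=14/(t+140)$. Then anchored IU, PM and OMD satisfy
\[
\sigma\norm{F(h(w_t))}\le\norm{\nabla U(w_t)}\le\frac{140\,r}{\eta\sigma\,(t+140)}\qquad\text{for all }t\ge0.
\]
Moreover, $W^*$ has a unique point nearest to $w_0$, and $w_t$ converges to this Nash equilibrium.
\end{theorem}

\begin{proof}
We have $\alpha_t-\alpha_{t+1}\le14/(t+140)^2=\alpha_t^2/14$ and $\eps(4\alpha_tR)\le8\alpha_t\beta r/\sigma^2\le\alpha_t/125$. Lemma~\ref{lem:anchor} and (A2) now give the rate.

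For convergence of the weights we adapt the usual argument for Halpern's iteration \cite{wittmann} to the nonconvex set $W^*$. Put $\rho=\beta/\sigma$, so that $\rho R\le1/500$. Let $w^\dagger$ be any point of $W^*$ nearest to $w_0$, so $\norm{w^\dagger-w_0}\le R$. Since $J(w^\dagger)$ is surjective and $Z^*$ is closed and convex, the Lagrange multiplier rule \cite[Theorems 6.12 and 6.14]{rw} gives a vector $\nu$ with
\[
w_0-w^\dagger=J(w^\dagger)^T\nu,\qquad\ip\nu{z-h(w^\dagger)}\le0\quad\text{for all }z\in Z^*.
\]
By (A2), $\norm\nu\le R/\sigma$. With $\Delta_t=u_t-w^\dagger$, Taylor's theorem yields
\[
\ip{w_0-w^\dagger}{\Delta_t}\le\ip\nu{h(u_t)-h(w^\dagger)}+\tfrac12\beta\norm\nu\norm{\Delta_t}^2\le\norm\nu\dist(h(u_t),Z^*)+\tfrac12\rho R\norm{\Delta_t}^2 .
\]
The points $h(u_t)$ are bounded and $F(h(u_t))\to0$, so $\dist(h(u_t),Z^*)\to0$ by compactness. Lemma~\ref{lem:split}(c) gives $\eta\ip{V(u_t)}{\Delta_t}\ge-6\rho R\alpha_t\norm{\Delta_t}^2$. Hence
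\[
\ip{p_t}{\Delta_t}=\eta\ip{V(u_t)}{\Delta_t}+\alpha_t\norm{\Delta_t}^2-\alpha_t\ip{w_0-w^\dagger}{\Delta_t}\ge\tfrac12\alpha_t\norm{\Delta_t}^2-o(\alpha_t).
\]
Let $D_t=\norm{w_t-w^\dagger}^2$. Both $p_t$ and $q_t$ are $O(\alpha_t)$, so $\norm{\Delta_t}^2=D_t+o(1)$ and
\[
D_{t+1}=D_t-2\ip{p_t}{\Delta_t+q_t}+\norm{p_t}^2\le(1-\alpha_t)D_t+o(\alpha_t).
\]
For each $\delta>0$ we thus have $D_{t+1}-\delta\le(1-\alpha_t)(D_t-\delta)$ for large $t$. Since $\sum\alpha_t=\infty$, it follows that $D_t\to0$. This holds for every nearest point $w^\dagger$, so there is only one.
\end{proof}

The rate also bounds what the players can gain by deviating, since $\Phi(x,y')-\Phi(x',y)\le\norm{F(z)}\norm{z-z'}$ for $z=(x,y)$ and $z'=(x',y')$.

Without smoothness we stop decreasing the anchor weight at the level of $\beps$. This leaves a residual, but one that is free of any condition number of the game.

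\begin{corollary}\label{cor:relu}
Let $\beps\le1/1200$ and $\alpha_t=\max\{14/(t+140),\,120\beps\}$. Then anchored IU, PM and OMD satisfy $\norm{V(w_t)}\le5\alpha_tR/\eta$ for all $t$, whether or not $h$ is smooth.
\end{corollary}

\begin{proof}
Taking the maximum with a constant does not decrease $\alpha_t$ or increase $\alpha_t-\alpha_{t+1}$. Also $\alpha_0=1/10$ and $\beps\le\alpha_t/120$, so Lemma~\ref{lem:anchor} applies.
\end{proof}

\subsection{Linear Convergence with Restarts}

In this subsection and the next, we also assume that for some $0<\mu\le L$,
\begin{equation}\label{eq:eb}
\norm{F(z)}\ge\mu\dist(z,Z^*)\qquad\text{for all }z .
\end{equation}
This holds for $\mu$-strongly convex-concave payoffs. It also holds for bilinear and quadratic payoffs, singular or not, with $\mu$ the least nonzero singular value of the linear part of $F$. Define $\kappa=1/(8\eta\mu\sigma^2)\ge1$. At the largest allowed step size this is the condition number $LM^2/(\mu\sigma^2)$. We restart the anchor as in \cite{diak}.

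\begin{theorem}\label{thm:restart}
Run the dynamics of Theorem~\ref{thm:main}, under its hypotheses, and restart them from the current weights every $T=\lceil2240\kappa\rceil$ steps. Then there is $w_\infty\in W^*$ with
\[
\norm{w_t-w_\infty}\le20R\cdot2^{-\lfloor t/T\rfloor}.
\]
The same holds without smoothness for the dynamics of Corollary~\ref{cor:relu}, provided $\beps\kappa\le1/20000$.
\end{theorem}

\begin{proof}
In both cases $\alpha_T\le1/(160\kappa)$. By \eqref{eq:eb} and Lemma~\ref{lem:anchor},
\[
\dist(h(w_T),Z^*)\le\frac{5\alpha_TR}{\eta\mu\sigma}=80\kappa\alpha_Tr\le\frac r2 .
\]
Since $\norm{w_T-w_0}\le4R$, the ball of radius $5R$ around $w_T$ lies in $\B$. All hypotheses therefore hold again with $(w_T,r/2)$ in place of $(w_0,r)$. By induction, the iterates from time $kT$ on lie in a ball of radius $10R\cdot2^{-k}$, and $\dist(h(w_{kT}),Z^*)\le2^{-k}r$.
\end{proof}

\subsection{Convergence of IU, PM, OMD, CO and SGA without the Anchor}

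Now set $\alpha_t=0$, so that $g_t=\eta V(w_t)$. Besides \eqref{eq:dyn}, we consider $w_{t+1}=w_t-p_t$ with
\[
p_t=g_t+\tfrac12\eta^2\,\nabla\norm V^2(w_t)\quad\text{(CO)},\qquad\qquad p_t=g_t\quad\text{(SGA)}.
\]
The use of an error bound follows Tseng \cite{tseng}, and relative errors in strongly monotone fields are studied in \cite{vasin}. Here we must also keep the weights in $\B$, although our bound on the length of their path is of order $\kappa R$.

\begin{theorem}\label{thm:plain}
Suppose that $\beps\kappa\le1/400$. Then IU, PM and OMD converge to a point $w_\infty\in W^*$, and
\[
\norm{w_t-w_\infty}\le160\kappa R\Big(1-\frac1{1600\kappa^2}\Big)^{t/2}.
\]
The same holds for CO if $F$ is affine and $h$ is $C^2$ and $\beta$-smooth. It holds for SGA if $F$ is $\mu$-strongly monotone and $\eta\le\mu/(L\ell)$.
\end{theorem}

\begin{proof}
Let $d_t=\dist(w_t,W^*)$. We argue by induction, assuming that $d_t\le R$, that $\norm{w_t-w_0}\le3R$, and that the estimates below held at earlier times. First,
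\begin{equation}\label{eq:gd}
\norm{g_t}\le d_t/8\qquad\text{and}\qquad d_t\le16\kappa\norm{g_t}.
\end{equation}
The first bound is Lemma~\ref{lem:split}(a) with $w'$ a nearest point of $W^*$. For the second, \eqref{eq:eb} shows that $D=2\dist(h(w_t),Z^*)/\sigma$ is at most $16\kappa\norm{g_t}$. Either $D\ge R\ge d_t$, or Lemma~\ref{lem:lift} applies and gives $d_t\le D$.

We claim that for every $w^*\in W^*\cap\B$, with $\Delta=w_t-w^*$,
\begin{equation}\label{eq:key}
\norm{g_t}\le\tfrac54\norm{p_t}\qquad\text{and}\qquad\ip{p_t}\Delta\ge\tfrac7{10}\norm{p_t}^2-\tfrac32\beps\norm{p_t}\norm\Delta .
\end{equation}
Granting this,
\begin{equation}\label{eq:fejer}
\norm{w_{t+1}-w^*}^2\le\norm\Delta^2+3\beps\norm{p_t}\norm\Delta-\tfrac25\norm{p_t}^2 .
\end{equation}
Take $w^*$ nearest to $w_t$. Since $d_t\le20\kappa\norm{p_t}$ and $60\beps\kappa\le3/20$, we get $d_{t+1}^2\le d_t^2-\frac14\norm{p_t}^2$. Using also $d_t^2-d_{t+1}^2\le2d_t(d_t-d_{t+1})$, we conclude that
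\begin{equation}\label{eq:path}
d_{t+1}^2\le\Big(1-\frac1{1600\kappa^2}\Big)d_t^2,\qquad\norm{p_t}\le2R,\qquad\norm{p_t}\le160\kappa(d_t-d_{t+1}).
\end{equation}
Next take a fixed $w^*\in W^*$ within $R$ of $w_0$. Then \eqref{eq:fejer} gives $\norm{w_{t+1}-w^*}\le\norm{w_t-w^*}+\frac32\beps\norm{p_t}$. Summing over time, $\norm{w_{t+1}-w^*}\le R+240\beps\kappa R\le2R$, which closes the induction. By \eqref{eq:path}, $d_t\to0$ geometrically and $\sum_{s\ge t}\norm{p_s}\le160\kappa d_t$. This proves the theorem, once we check \eqref{eq:key}.

\emph{IU, PM and OMD.} By Lemma~\ref{lem:split}(a), the map $w\mapsto w_t-\eta V(w)$ preserves the closed ball of radius $2\norm{g_t}$ around $w_t$, so the IU step exists. For PM and OMD we have $\norm{q_t}\le2R$, so $u_t\in\B$. We show that
\[
\norm{p_t-q_t}\le\tfrac15\norm{q_t},\qquad\text{and hence}\qquad\norm{q_t}\le\tfrac54\norm{p_t},\quad\norm{p_t-q_t}\le\tfrac14\norm{p_t}.
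\]
This is trivial for IU. For PM and the first step of OMD, Lemma~\ref{lem:split}(a) gives $\norm{p_t-q_t}\le(\frac18+\beps)\norm{q_t}$. For later steps of OMD, the vector $u_t-u_{t-1}=q_{t-1}-2p_{t-1}$ has norm at most $\frac54\norm{p_{t-1}}$ by induction, so $\norm{p_t-q_t}\le(\frac5{32}+\beps)\norm{q_t}$.

Now Lemma~\ref{lem:split}(a) gives $\norm{g_t}\le(1+\beps)\norm{p_t}+\frac18\norm{q_t}\le\frac54\norm{p_t}$, and Lemma~\ref{lem:split}(c) gives
\[
\ip{p_t}\Delta=\ip{p_t}{q_t}+\ip{p_t}{u_t-w^*}\ge\tfrac34\norm{p_t}^2-\beps\norm{p_t}\big(\norm\Delta+\tfrac54\norm{p_t}\big).
\]

\emph{CO.} Let $A$ be the linear part of $F$, let $J=J(w_t)$, and let $K$ be the Jacobian of $\eta V$ at $w_t$. Then $p_t=g_t+K^Tg_t$. We have $K=\eta J^TAJ+Q$, where $Q$ contains the second derivatives of $h$. By \eqref{eq:gd},
\[
\norm Q\le\eta\beta\norm{F(h(w_t))}\le\beta\norm{g_t}/\sigma\le\beta R/(8\sigma)=\beps/160 .
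\]
Thus $\norm K\le1/7$, and $\frac78\norm{p_t}\le\norm{g_t}\le\frac76\norm{p_t}$. By \eqref{eq:mvt}, $g_t=\eta J^TA\bar J\Delta$, so $\norm{K\Delta-g_t}\le(\frac18+\frac1{160})\beps\norm\Delta$. With Lemma~\ref{lem:split}(c), this gives
\[
\ip{p_t}\Delta=\ip{g_t}\Delta+\ip{g_t}{K\Delta}\ge\norm{g_t}^2-\tfrac87\beps\norm{g_t}\norm\Delta\ge\tfrac{49}{64}\norm{p_t}^2-\tfrac43\beps\norm{p_t}\norm\Delta .
\]

\emph{SGA.} For the pair $(w_t,w^*)$, the vector $a$ in the proof of Lemma~\ref{lem:split} satisfies
\[
\ip a\Delta\ge\mu\norm{h(w_t)-h(w^*)}^2\ge\frac{\mu}{L\ell}\norm{V(w_t)}^2\ge\eta\norm{V(w_t)}^2.
\]
Hence $\ip{g_t}\Delta\ge\norm{g_t}^2-\beps\norm{g_t}\norm\Delta$.
\end{proof}

\subsection{The Required Width}\label{sec:width}

We first work out two-layer networks. Let each network have the form $x\mapsto m^{-1/2}\sum_{j=1}^mc_j\psi(\theta_j^Tx)$, with fixed signs $c_j$, a $C^2$ activation with $|\psi'|,|\psi''|\le1$, and independent standard Gaussian initial weights. Each is evaluated on $n$ unit vectors in $\mathbb R^d$, which form the rows of a matrix of norm at most $\chi$. Suppose that $\mathbb E\,J(w_0)J(w_0)^T\succeq\lambda I$ with $\lambda>0$.

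\begin{corollary}\label{cor:two}
If $m\ge\max\{(8000\chi r/\lambda)^2,\ (8\chi^2/\lambda)\log(2n/\delta)\}$, then with probability at least $1-\delta$, Theorem~\ref{thm:main} applies with $\sigma^2=\lambda/8$ and $M=\chi$ simultaneously to all smooth convex-concave payoffs satisfying (A1).
\end{corollary}

\begin{proof}
Since $J$ is block diagonal, it suffices to consider one network, with data matrix $X$. Let $D_j=\operatorname{diag}(\psi'(X\theta_j))$. Then $Jv=m^{-1/2}\sum_jc_jD_jXv_j$ and $JJ^T=m^{-1}\sum_jD_jXX^TD_j$, so $\norm J\le\chi$ everywhere. Each $D_j$ is $1$-Lipschitz in $\theta_j$, so Cauchy--Schwarz shows that $J$ is $\beta$-Lipschitz with $\beta=\chi/\sqrt m$. Thus $\beta r\le\sigma^2/1000$.

At initialization, the summands of $JJ^T$ are independent, positive semidefinite and of norm at most $\chi^2/m$. The matrix Chernoff bound \cite{tropp} gives $JJ^T\succeq\frac\lambda2I=4\sigma^2I$, except with probability $ne^{-m\lambda/(8\chi^2)}\le\delta/2$ for each network. This implies (A2).
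\end{proof}

In the usual regime $\chi^2=O(n/d)$, $\lambda=\Omega(1)$, $r^2=O(n)$, the width is $O(n^2/d)$. This is the width used for ordinary least squares in \cite{oymak}. The bound in \cite{patel} grows as $n^3/d$, although under a different initialization scale.

For deep networks, fix the depth $H$ and the samples, and suppose that the limiting NTK matrix is positive definite. Then $r,\sigma,M$ can be chosen independently of $m$ so that, with probability as close to one as desired, (A1) and the spectral condition at $w_0$ hold for large $m$. It remains to bound the nonlinearity, for which we quote two results.

\emph{Smooth activations.} Consider fully connected networks in the NTK parameterization, with a linear output layer and an activation with bounded first and second derivatives. Liu, Zhu and Belkin \cite[Section 3]{liu} show that, with high probability, the Hessian of each output has norm $\tilde O(m^{-1/2})$ on any ball of fixed radius around the initialization. Hence $\beta=\tilde O(\sqrt{N/m})$. Theorems~\ref{thm:main} and~\ref{thm:restart} therefore hold above a width that does not depend on $L$, $\mu$ or the accuracy. With the other parameters fixed, width $\tilde O(\kappa^2)$ suffices for Theorem~\ref{thm:plain}.

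\emph{ReLU activations.} For the networks of \cite{liao} we use the same estimate as Du (\cite[Lemma B.1]{liao}, \cite[Lemma 2]{du}). Fix an input and a radius $B$. For $m$ large in terms of $B$, $H$ and $d$, with probability $1-e^{-\Omega(\log^2m)}$, the gradient of the output differs from its initial value by $O(B^{1/3}m^{-1/6}H^{5/2}\log^{1/2}m)$ throughout the ball of radius $B$. Taking $B=10R$ and a union bound over the inputs,
\[
\beps=O\big(\sigma^{-1}N^{1/2}R^{1/3}H^{5/2}m^{-1/6}\log^{1/2}m\big).
\]
Under \eqref{eq:eb}, Theorems~\ref{thm:restart} and~\ref{thm:plain} thus give exact convergence at width $\tilde O(\kappa^6)$. For a general convex-concave payoff, Corollary~\ref{cor:relu} gives a residual of $O(1/t)+\tilde O(m^{-1/6})$.

\section{A Note on Sharpness}\label{sec:sharp}

When $h$ is the identity, our setting contains all smooth convex-concave games with a saddle point. The rate $1/t$ and the iteration count $\kappa\log(1/\delta)$ therefore match the dimension-free lower bounds for deterministic first-order methods in \cite{yoon} and \cite{zhang}.

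The condition $\beta r\le\sigma^2/1000$ is optimal up to its constant. Take $f_1(\theta)=2\sigma\theta-\beta\theta^2/2$, $f_2(\omega)=2\sigma\omega$, $\Phi(x,y)=(x-r)y$ and $w_0=0$. The initial NTK is $4\sigma^2I$, and (A1) holds. If $\beta r>2\sigma^2$, then $f_1\le2\sigma^2/\beta<r$ everywhere, so $U$ has no stationary point at all.

Finally, the anchor is needed, however small $\beta$ is.

\begin{proposition}
For every sufficiently small $\tau>0$ there are an $O(\tau)$-smooth map $h$, an initialization, and a bilinear payoff with $\sigma=1/2$, $M=2$, $r=\sqrt2$, $L=1$ and $\mu=\tau/8$, on which unanchored IU, PM and OMD diverge for every step size $0<\eta\le1$.
\end{proposition}

\begin{proof}
Identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product. Fix a smooth function $\varphi$ on $[0,\infty)$ that is constant near $0$ and equals $\log$ on $[1/2,\infty)$. Let $f(\theta)=e^{-i\tau\varphi(|\theta|)}\theta$. Uniformly on $\mathbb C$, the Jacobian of $f$ is within $O(\tau)$ of a rotation, and its second derivatives are $O(\tau)$. Give each player one more real coordinate, on which $h$ is the identity, and let
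\[
U=\mu\ip{f(\theta)}{f(\omega)}+\theta'\omega'.
\]
Start from $\theta=1$, $\omega=i$, $\theta'=\omega'=0$. The constants are then as stated. The primed coordinates stay zero, so we drop them.

For $|\theta|=|\omega|\ge1/2$, differentiation gives $\nabla_\theta U=\mu(\omega-\tau\theta\ip{i\theta}\omega/|\theta|^2)$, and symmetrically for $\omega$. On the set $\Gamma=\{(\theta,i\theta):|\theta|\ge1/2\}$ we therefore have
\[
\eta V(w)=\zeta w,\qquad\zeta=s(i-\tau),\qquad s=\eta\mu\le\tau/8 .
\]
We show by induction that $w_t\in\Gamma$, that $u_t=(1+c_t)w_t$ with $|c_t|\le2|\zeta|\le1/2$, and that $|\theta_{t+1}|\ge(1+s\tau/2)|\theta_t|$. In particular $|\theta_t|\ge1$ and $u_t\in\Gamma$.

For PM and the first step of OMD, $c_t=-\zeta$. For later steps of OMD, $c_tw_t=-\zeta u_{t-1}$ and $\norm{u_{t-1}}\le\frac32\norm{w_t}$. For IU, $c_t=-\zeta/(1+\zeta)$ gives a solution. It is the only one in the whole space, because every solution is within $O(s|\theta_t|)$ of $w_t$, and $\eta V$ is $O(s)$-Lipschitz on that ball. In all cases $w_{t+1}=(1-\zeta-\zeta c_t)w_t$, and this multiplier has real part at least
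\[
1+s\tau-2|\zeta|^2\ge1+s\tau-4s^2\ge1+s\tau/2.\qedhere
\]
\end{proof}

Theorem~\ref{thm:main} applies to this example with $\eta=1/32$, so the anchored dynamics converge on it. At that step size $\beps\kappa=O(1)$. The hypothesis of Theorem~\ref{thm:plain} is thus also sharp up to a constant for IU, PM and OMD. These examples concern our deterministic hypotheses. They are not lower bounds on the width of randomly initialized networks.

\section{Future Work}

For ReLU networks we obtain exact convergence only under \eqref{eq:eb}. Removing that assumption would require control of the activation changes along the trajectory, since $\eps(s)$ does not tend to zero with $s$.

Our results also use exact gradients on a finite sample. In the population setting the NTK has no spectral gap, so (A2) needs a replacement. Finally, when a nonlinear discriminator is applied to the generator's output, the payoff is generally not convex in that output, and our arguments do not apply.

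\end{document}
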